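\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Distributed Formation Control of Saturated AUVs with Mainly Quadratic Drag Within a Fixed Time of the Minimax Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study determines how quickly fully actuated autonomous underwater vehicles (AUVs) with saturated inputs can join a moving formation. The vehicles have known dissipative nominal models, and unknown disturbances with known bounds below the thrust limits. They communicate over a directed graph rooted at a leader, which manoeuvres freely within a class that they can follow with force to spare. No controller settles in a time independent of the initial positions, but the excess over the optimal time can be bounded independently of them. Suppose that the drag is quadratic, possibly with a linear part that stays below twice the net thrust on an absorbing set of velocities. First, we show that every deterministic causal controller, even a centralized one, needs time $\max_i r_i/(V_i-w)-c$ in the worst case. Here $r_i$ is the initial position error of AUV $i$, $V_i$ is its best mean speed, and $w$ is the top speed of the leader. Then, we design a distributed controller that, under ideal sliding, makes all errors exactly zero by time $\max_i r_i/(V_i-w)+c$. The constant $c$ depends on the initial state only through a bound on the velocities. Finally, for general dissipative damping and vehicles starting at rest, the same formula holds up to a factor that tends to one at long range.
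\end{abstract}

\section{Introduction}
Teams of autonomous underwater vehicles (AUVs) can survey and inspect areas too large for one vehicle. Before the work starts, the vehicles must gather from their release points into a formation that is often already moving. A mission planner needs to know how long this takes. The answer depends on limited thrust, hydrodynamic drag, the coupling of translation with rotation, and disturbances.

Fixed-time control \cite{Pol} seeks one bound on the settling time for all initial states. Without input limits, such bounds are available for networks of integrator chains \cite{Zuo} and of uncertain Euler--Lagrange systems \cite{Dong}. Van et al.\ \cite{Van} considered AUVs with saturated inputs on an undirected graph. They combined backstepping sliding mode control, fuzzy approximation and an auxiliary variable, and stated that the errors reach a residual set globally in fixed time.

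Saturation, however, rules out a global statement of this kind. The obstruction is known \cite{Garg,Bingol}, and Remark~\ref{rem:van} applies it to \cite{Van}. Results that respect it take other forms. Garg and Panagou \cite{Garg} estimate the region of fixed-time attraction. Finite-time convergence with bounded torques is proved for Euler--Lagrange teleoperators in \cite{Torres}, and adaptive error bounds for a saturated AUV are given in \cite{Gke}. Xie and Zhou \cite{Xie} obtain semi-global prescribed-time stabilization of linear systems with sufficient bounds on the deadline, and leave aside the least feasible deadline for general systems. The review \cite{Bingol} lists as open the question of which deadlines a given plant can meet.

Minimum times are the subject of optimal control and differential games. Time-optimal extremals of underwater vehicles in an ideal fluid are studied in \cite{Chyba}. If a pursuer of speed $V$ and an evader of speed $w<V$ can both turn instantly, capture from distance $r$ takes time $r/(V-w)$ \cite{Isaacs}. Games with Dubins cars \cite{Chaud} and with a double-integrator pursuer \cite{DI} have also been analysed. These analyses use the explicit geometry of the models. For a general AUV, the fastest way to cruise has no known closed form, and it may use all the thrust and leave none for steering.

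Three questions therefore remain: (i) what is the least settling time that saturated AUVs can guarantee, (ii) can a distributed controller attain it without knowing the future of the leader, and (iii) can the errors be made exactly zero despite disturbances? We answer them under Assumptions~\ref{a1}--\ref{a3} below. These require a known dissipative nominal model, disturbances and leader motions that leave some thrust to spare, and a drag condition that quadratic drag always satisfies. Our constants depend on a bound on the initial velocities. The results compare with earlier work as follows.

\begin{itemize}
\item In place of the residual set and undirected graph of \cite{Van}, we obtain zero position, attitude and velocity errors, under ideal sliding, on every directed graph rooted at the leader. The unattainable fixed-time claim is replaced by a fixed bound on the \emph{excess} over the minimax time (Theorem~\ref{th:up}).
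\item In contrast to the sufficient bounds in \cite{Garg,Xie}, our bound is matched by a lower bound up to an \emph{additive} constant (Theorem~\ref{th:low}). When the drag condition holds on an absorbing set of velocities, the comparison is with all deterministic causal controllers. Otherwise it is with those that keep the velocities in a set on which the condition holds.
\item In contrast to \cite{Chaud,DI}, we treat the coupled six-degree-of-freedom dynamics, and do not assume that the best cruising motion is steady or periodic. Without the drag condition, we still find the exact leading term for vehicles starting at rest (Theorem~\ref{th:gen}).
\end{itemize}

Several tools are borrowed. Slowing a trajectory to free actuator capacity is due to Hollerbach \cite{Holl} and to Dahl and Nielsen \cite{Dahl}. Starting on the sliding surface is the idea of integral sliding mode \cite{Utkin}. A disturbance that mirrors the control is a classical device in differential games \cite{Kras}. The observer follows the pattern of \cite{Zuo,Dong}, and Lemma~\ref{lem:F} is an analogue of Burago's bounded-distance theorem for periodic metrics \cite{Burago}. To our knowledge, the new ingredients are the existence of a fastest motion that stays near a uniform straight one (Lemma~\ref{lem:gait}), and a steering rule whose total loss is bounded at every range (Lemma~\ref{lem:app}).

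\section{Fixed-Time Convergence, Graph Theory and Problem Formulation}
We write $|\cdot|$ for the Euclidean norm, $\omega^\times$ for the cross-product matrix, and $e_1=(1,0,0)^T$. Discontinuous equations are understood in the sense of Filippov \cite{Fil}. Let $\chi(x)=3x^2-2x^3$ on $[0,1]$, with $\chi=0$ to the left and $\chi=1$ to the right. Then $|\chi'|\le 3/2$ and $|\chi''|\le6$.

\subsection{Fixed-time convergence}
Convergence is called fixed-time if one bound on the settling time serves all initial states \cite{Pol}. We use the following criterion for the observer, whose variables are not saturated.

\begin{lemma}\label{lem:fx}
Let $W\ge0$ be locally absolutely continuous on $[0,\infty)$, and let $c_1,c_2>0$. If $\dot W\le-c_1-c_2W^2$ almost everywhere on $\{W>0\}$, then $W(t)=0$ for $t\ge\pi/(2\sqrt{c_1c_2})$.
\end{lemma}
\begin{IEEEproof}
The function $\arctan(\sqrt{c_2/c_1}\,W)$ is less than $\pi/2$, and decreases at rate at least $\sqrt{c_1c_2}$ while positive.
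\end{IEEEproof}

\subsection{Graph theory}
There are $N$ AUVs. Put $a_{ij}>0$ if AUV $i$ receives data from AUV $j\ne i$, and $b_i>0$ if it receives data from the leader. All other weights are zero. Let $L$ be the Laplacian, $b=(b_1,\dots,b_N)^T$ and $H=L+\diag(b)$. We assume throughout that a directed path leads from the leader to each AUV. It is standard that $H$ is then a nonsingular M-matrix, so $H^{-1}$ has nonnegative entries. Hence $q^T=\mathbf 1^TH^{-1}$ has positive entries.

\subsection{Dynamics of AUVs and control objective}
We use the model of \cite{Van}, with rotation matrices in place of Euler angles:
\begin{equation}\label{model}
\begin{aligned}
&\dot p_i=R_iv_i,\qquad \dot R_i=R_i\omega_i^\times,\\
&M_i\dot\nu_i+f_i(\nu_i)=u_i+d_i .
\end{aligned}
\end{equation}
Here $p_i\in\R^3$ is the position, $R_i\in SO(3)$ is the attitude, and $\nu_i=(v_i,\omega_i)\in\R^6$ is the body velocity. The term $f_i(\nu)=C_i(\nu)\nu+D_i(\nu)\nu$ collects the Coriolis and damping forces, and $d_i$ is the lumped uncertainty. The applied input $u_i$ is the command $\tau_i$ clipped to $|u_{il}|\le\bar\tau_{il}$, $l=1,\dots,6$.

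\begin{assumption}\label{a1}
$M_i$ is symmetric and positive definite. The map $f_i$ is locally Lipschitz and dissipative, meaning that $f_i(0)=0$, $\nu^Tf_i(\nu)\ge0$, and $\nu^Tf_i(\nu)/|\nu|\to\infty$ as $|\nu|\to\infty$. The signal $d_i$ is measurable, with $|d_{il}|\le\bar d_{il}<\bar\tau_{il}$. AUV $i$ knows $M_i$, $f_i$, these bounds and its own state.
\end{assumption}

Define the \emph{net thrust} $\bar u_{il}=\bar\tau_{il}-\bar d_{il}$ and the norm
\[
\|u\|_i=\max_l|u_l|/\bar u_{il}.
\]
The leader $(p_0,R_0,\nu_0)$ obeys the first line of \eqref{model}.

\begin{assumption}\label{a2}
The velocity $\nu_0$ is an arbitrary Lipschitz function with $|\dot\nu_0|\le\bar a$ and values in $\mathcal V=\mathcal V_1\times\mathcal V_2$. The number $\bar a>0$ and the compact convex neighbourhoods $\mathcal V_1,\mathcal V_2$ of $0\in\R^3$ are known. For all $i$, $\nu\in\mathcal V$ and $|\alpha|\le\bar a$,
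\begin{equation}\label{feas}
\|M_i\alpha+f_i(\nu)\|_i<1 .
\end{equation}
\end{assumption}

Let $w=\max_{v\in\mathcal V_1}|v|$, attained at $v^*$.

\begin{assumption}\label{a3}
For each $i$ there are a number $\zeta_i>0$ and a compact convex set $K_i\subset\R^6$, containing $\mathcal V$ in its interior, such that for $\nu\in K_i$ and $\lambda\in[0,1]$,
\begin{equation}\label{drag}
\|f_i(\lambda\nu)-\lambda^2f_i(\nu)\|_i\le1-\lambda^2-\zeta_i(1-\lambda).
\end{equation}
\end{assumption}

Coriolis forces and quadratic drag cancel on the left of \eqref{drag}. Section~V gives examples.

A \emph{motion} is a triple $(p,R,\nu)$ that satisfies the first line of \eqref{model} with $\nu$ locally Lipschitz. It is \emph{admissible} for AUV $i$ if $\|M_i\dot\nu+f_i(\nu)\|_i\le1$ almost everywhere. We call $K_i$ \emph{absorbing} if, for each bound on $|\nu(0)|$, there is a time after which all admissible motions have $\nu(t)\in K_i$.

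Fix constant offsets $\delta_i\in\R^3$, and put
\[
p_i^d=p_0+\delta_i,\qquad r_i=|p_i(0)-p_i^d(0)|.
\]
Let $T_i$ be the first time after which $(p_i,R_i,\nu_i)=(p_i^d,R_0,\nu_0)$ holds permanently. The settling time is $T_{\rm set}=\max_iT_i$. For $\varrho\ge0$, let $T^\varrho\le T_{\rm set}$ be the first time after which $|p_i-p_i^d|\le\varrho$ holds permanently for all $i$.

Fix any $\bar\nu$, and consider initial states with $|\nu_i(0)|\le\bar\nu$. Given the initial states and the leader's motion, a \emph{causal controller} is a deterministic map from disturbance signals to applied inputs, such that disturbances agreeing on $[0,t]$ give inputs agreeing on $[0,t]$. It may be centralized, measure the present disturbance, and know the leader's whole future.

If every $K_i$ is absorbing, let $\mathcal C$ be the class of \emph{all} causal controllers. If some $K_i$ is not absorbing, we treat it as an operating limit: members of $\mathcal C$ must keep $\nu_i(t)\in K_i$ for $t\ge t_K$. Here $t_K$ is any fixed time that is at least the braking time in (F2) below. The \emph{minimax time} of an initial state is
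\begin{equation}\label{Tstar}
T^*=\inf_{\mathcal C}\ \sup_{\text{leader motions, disturbances}}T_{\rm set}.
\end{equation}

The letter $c$ denotes constants that may change from line to line. They may depend on the data in the assumptions, the graph, the gains, $\bar\nu$ and $t_K$. They never depend on the initial positions, attitudes or observer states, on the leader's motion, or on the disturbances.

\textit{Control objective:} Find a distributed controller that uses no future information and guarantees $T_{\rm set}\le T^*+c$.

\section{Cruising Motions and a Lower Bound on the Settling Time}
We fix one AUV and drop its index. A \emph{$K$-motion} is an admissible motion whose velocity stays in $K$. We begin with five elementary facts.

(F1) Under forces with a given bound, $|\nu(t)|\le c$ for all $t$. Indeed, by dissipativity $\nu^TM\nu$ decreases outside a ball.

(F2) The solution of
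\begin{equation}\label{brake}
M\dot\nu+f(\nu)=-(\min\nolimits_l\bar u_l)\,\nu/|\nu|
\end{equation}
is admissible and stops within time $c$. Indeed, $(\nu^TM\nu)^{1/2}$ decreases at rate at least $\min_l\bar u_l/\sqrt{\lambda_{\max}(M)}$. We continue this solution by $\nu=0$.

(F3) There is $h_0$ such that any change of attitude can be made in place, from rest to rest, by a $K$-motion of duration $h_0$. Take $R(t)=\exp(\theta\chi(t/h_0)n^\times)R(0)$ with $|n|=1$ and $0\le\theta\le\pi$. Both $\nu$ and $\dot\nu$ are uniformly small when $h_0$ is large.

(F4) Admissibility is preserved by rigid displacements of space, and by concatenation when the states match. It is equivalent to
\begin{equation}\label{intform}
\Big\|M(\nu(t)-\nu(s))+\int_s^tf(\nu)\Big\|\le t-s\quad(s<t),
\end{equation}
so it passes to uniform limits. By the Arzel\`a--Ascoli theorem, the $K$-motions on $[0,T]$ with $p(0)=0$ form a compact set.

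(F5) By \eqref{feas} and compactness, there is $m>0$ such that every motion with $\dist(\nu,\mathcal V)\le m$ and $|\dot\nu|\le\bar a+m$ is a $K$-motion.

A \emph{stroke} is an admissible motion on an interval $[0,T]$ with $\nu(0)=\nu(T)=0$ and $R(0)=R(T)$. It can be repeated indefinitely. The \emph{cruise speed} is
\begin{equation}\label{V}
V=\sup\Big\{\frac{|p(T)-p(0)|}{T}:\ \text{strokes with }\nu\in K\Big\}.
\end{equation}
It is at most $\bar v=\max_{(v,\omega)\in K}|v|$. By (F5), the vehicle can accelerate slowly along $v^*$ to speed $w+m$, hold that speed for any time, and stop. Thus $V\ge w+m>w$.

The first lemma shows that a relative slowdown $\varepsilon$ permits a turning rate proportional to $\varepsilon$.

\begin{lemma}\label{lem:steer}
There is $\mu\in(0,1]$ with the following property. Let $(p_g,R_g,\nu_g)$ be a $K$-motion. Let $\varepsilon(t)\in(0,1]$ and $\Omega(t)\in\R^3$ be Lipschitz, with
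\begin{equation}\label{rates}
\max\{|\dot\varepsilon|,|\Omega|,|\dot\Omega|\}\le\mu\varepsilon .
\end{equation}
Let $\dot s=1-\varepsilon$ and $\dot Q=Q\Omega^\times$, $Q\in SO(3)$. While $s$ lies in the domain of the given motion, the formulas
\begin{equation}\label{steered}
\begin{aligned}
&\nu=(1-\varepsilon)\nu_g(s)+(0,R_g(s)^T\Omega),\\
&R=QR_g(s),\qquad \dot p=(1-\varepsilon)Qp_g'(s)
\end{aligned}
\end{equation}
define a $K$-motion.
\end{lemma}
\begin{IEEEproof}
The kinematic equations follow from $\Omega^\times R_g=R_g(R_g^T\Omega)^\times$. Put $\lambda=1-\varepsilon$ and $\Xi=(0,R_g^T\Omega)$. Take $\mu$ so small that $K$ contains the ball of radius $\mu$ about $0$. Then $\nu=\lambda\nu_g+\varepsilon(\Xi/\varepsilon)\in K$ by convexity. Almost everywhere,
\begin{align*}
M\dot\nu+f(\nu)={}&\lambda^2\big(M\nu_g'+f(\nu_g)\big)\\
&+\big(f(\lambda\nu_g)-\lambda^2f(\nu_g)\big)\\
&+\big(f(\nu)-f(\lambda\nu_g)\big)+M(\dot\Xi-\dot\varepsilon\nu_g).
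\end{align*}
By admissibility and \eqref{drag}, the first two terms together have norm at most $1-\zeta\varepsilon$. Next, $|\dot\Xi|\le|\dot\Omega|+|\omega_g||\Omega|$, and $f$ is Lipschitz on $K$. The last two terms therefore have norm at most $A_0\mu\varepsilon$, where $A_0$ depends only on $M$, $f$, $\bar u$ and $K$. It suffices to take $\mu\le\zeta/A_0$.
\end{IEEEproof}

Set $h=6/\mu$. A \emph{turn} by $\theta\in[0,\pi]$ about a unit vector $n$, starting at time $t'$, is
\begin{equation}\label{turn}
Q(t)=\exp\big(\theta\chi((t-t')/h)\,n^\times\big)Q(t').
\end{equation}
It has $|\Omega|\le\mu\theta/4$ and $|\dot\Omega|\le\mu^2\theta/6$. Hence the bounds on $\Omega$ and $\dot\Omega$ in \eqref{rates} hold whenever $\varepsilon\ge\theta/\pi$ on $[t',t'+h]$.

Let $F(T)$ be the maximum of $|p(T)-p(0)|$ over all $K$-motions on $[0,T]$, with free initial and final velocities. It is attained by (F4).

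\begin{lemma}\label{lem:F}
With $c_F=V(2/\mu+h_0)$, we have $VT\le F(T)\le VT+c_F$ for all $T\ge0$.
\end{lemma}
\begin{IEEEproof}
Splitting a motion gives $F(kT)\le kF(T)$. Repeating a stroke in $K$ of mean speed $V'$ gives $F(kT)\ge V'kT-O(1)$ as $k\to\infty$. Thus $F(T)\ge V'T$, and we let $V'\to V$.

Conversely, take a maximizer for $F(T)$. Apply Lemma~\ref{lem:steer} on $[0,T']$ with $Q=I$, $s(0)=0$ and
\[
\varepsilon(t)=\max\{e^{-\mu t},e^{-\mu(T'-t)}\}.
\]
Since $\int\varepsilon\le2/\mu$, continuity gives $T'\le T+2/\mu$ with $s(T')=T$. The new motion has displacement $F(T)$, and starts and ends at rest. Restoring the attitude by (F3) makes it a stroke. Therefore $F(T)\le V(T'+h_0)$.
\end{IEEEproof}

Lemma~\ref{lem:F} alone would allow a fastest motion to wander sideways by an amount of order $\sqrt T$. The next lemma excludes this.

\begin{lemma}\label{lem:gait}
There is a $K$-motion $(p_g,R_g,\nu_g)$ on $[0,\infty)$ such that $p_g(0)=0$ and
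\begin{equation}\label{gait}
|p_g(s)-Vse_1|\le\ell:=c_F+3\bar vh\qquad(s\ge0).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take a maximizer for $F(T)$, displaced so that $p(0)=0$ and $p(T)=F(T)e_1$. Fix $t'\in[0,T]$. Since
\[
F(T)-F(T-t')\le e_1^Tp(t')\le F(t'),
\]
Lemma~\ref{lem:F} gives $|e_1^Tp(t')-Vt'|\le c_F$.

To bound the sideways component, we bend the motion at $t'$. Fix a unit vector $n$ and $\theta\in(0,\pi]$. Apply Lemma~\ref{lem:steer} on $[0,T]$ with $s(0)=0$, the turn \eqref{turn} from $Q(t')=I$, and
\[
\varepsilon(t)=\frac\theta\pi\exp\big(-\mu\dist(t,[t',t'+h])\big).
\]
Then $0\le t-s(t)\le(\theta/\pi)(h+2/\mu)\le\theta h/2$. Write $Q_\theta=\exp(\theta n^\times)$. The new displacement is $\int_0^TQ(t)\frac{d}{dt}p(s(t))\,dt$. It differs from
\[
p(s(t'))+Q_\theta\big(p(s(T))-p(s(t'))\big)
\]
by at most $\bar vh\theta$, the contribution of the turn. Hence it differs from $p(t')+Q_\theta(p(T)-p(t'))$ by at most $3\bar vh\theta$. Its $e_1$-component cannot exceed $F(T)=e_1^Tp(T)$, so
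\[
e_1^T(Q_\theta-I)\big(p(T)-p(t')\big)\le3\bar vh\theta .
\]
Divide by $\theta$ and let $\theta\to0$. As $p(T)$ is parallel to $e_1$, we obtain $n^T(e_1\times p(t'))\le3\bar vh$. Since $n$ is arbitrary, $|e_1\times p(t')|\le3\bar vh$.

Thus \eqref{gait} holds on $[0,T]$. Let $T\to\infty$ and take a diagonal subsequence, using (F4).
\end{IEEEproof}

We call this motion the \emph{gait}. We now restore the index.

\begin{theorem}\label{th:low}
Let Assumptions~\ref{a1}--\ref{a3} hold. For all initial states with $|\nu_i(0)|\le\bar\nu$, every controller in $\mathcal C$ and every $\varrho\ge0$,
\begin{equation}\label{low}
\sup T^\varrho\ \ge\ \max_i\frac{r_i-\varrho}{V_i-w}-c .
\end{equation}
The supremum is over leader motions and disturbances, and $c$ is independent of the controller and of $\varrho$.
\end{theorem}
\begin{IEEEproof}
Fix $i$, drop the index, and write $p^d(0)-p(0)=rn$ with $|n|=1$. Let the leader slow to rest, rotate in place until $R_0v^*=wn$, accelerate to $(v^*,0)$, and keep that velocity. These manoeuvres fit within Assumption~\ref{a2} and take time at most $c$. Hence
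\begin{equation}\label{flee}
n^T(p^d(t)-p(0))\ge r+wt-c\qquad(t\ge0).
\end{equation}
We may suppose that the supremum in \eqref{low} is finite. Let $T$ be any larger number.

Put $\Gamma=\diag(\bar d_l/\bar\tau_l)$. For $\Delta>0$, apply the disturbance $d(t)=-\Gamma u(t-\Delta)$, with $u=0$ at negative times, and leave the other vehicles undisturbed. Causality defines this signal successively on intervals of length $\Delta$. It satisfies Assumption~\ref{a1}, and
\[
M(\nu(t)-\nu(0))+\int_0^tf(\nu)=\int_0^t(I-\Gamma)u+\Gamma\int_{t-\Delta}^tu .
\]
Here $\|(I-\Gamma)u\|\le1$, and the last term is $O(\Delta)$. By (F1), the velocities are bounded and Lipschitz uniformly in $\Delta$. Along a sequence $\Delta\to0$, the motions therefore converge uniformly on $[0,T]$. The limit is admissible by \eqref{intform}, and satisfies $|p(T)-p^d(T)|\le\varrho$.

After a time $c$, the limit velocity lies in $K$, either because $K$ is absorbing or because the controller respects it. By (F1) and Lemma~\ref{lem:F}, the limit satisfies
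\begin{equation}\label{speed}
|p(T)-p(0)|\le VT+c .
\end{equation}
Together with \eqref{flee}, this gives $(V-w)T\ge r-\varrho-c$.
\end{IEEEproof}

\begin{remark}\label{rem:van}
Fact (F1) alone gives $T^\varrho\ge(r_i-\varrho)/c$ for every saturated controller, every bounded disturbance and every leader of bounded speed. So the global fixed-time statement of \cite{Van} fails for dissipative vehicles, even with a residual set. In the notation of that paper, the proof uses $\dot s_1=\alpha_s$, whereas the definition of $s_2$ gives $\dot s_1=s_2+(L+B)(\alpha_s+\mu)$. The auxiliary variable $\mu$ of that paper stores the saturation deficit and is absent from its Lyapunov function.
\end{remark}

\section{Distributed Sliding Mode Controller with Input Saturation}
Steps 1 and 2 run at all times. Steps 3 and 4 supply, one after the other, the reference velocity used in Step 2.

\textbf{Step 1} (estimation of the leader): Regard $\xi_0=(p_0,R_0,\nu_0)$ as a vector in $\R^{18}$, and put $\hat\delta_i=(\delta_i,0,0)$. Assumption~\ref{a2} gives a known Lipschitz constant $G$ for every component of $\xi_0$. AUV $i$ runs
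\begin{equation}\label{obs}
\begin{aligned}
\sigma_i&=\sum_ja_{ij}(\xi_i-\xi_j-\hat\delta_i+\hat\delta_j)+b_i(\xi_i-\xi_0-\hat\delta_i),\\
\dot\xi_i&=-\beta_1\sign(\sigma_i)-\beta_2\sigma_i|\sigma_i| ,
\end{aligned}
\end{equation}
where the second line acts componentwise, $\beta_1>NG$ and $\beta_2>0$. Appendix~A shows that, for all initial estimates, $\xi_i=(p_i^d,R_0,\nu_0)$ for $t\ge t_{\rm obs}$, provided that
\begin{equation}\label{tobs}
t_{\rm obs}\ge\frac{\pi|q|}{2\sqrt{\beta_2(\beta_1-NG)}} .
\end{equation}
The number $t_{\rm obs}$ is fixed at the design stage from upper bounds on $N$ and $|q|$. The rest of the design is local and uses leader data only after $t_{\rm obs}$. We drop the index again.

\textbf{Step 2} (sliding mode control): Let $\nu_r$ be the velocity of an admissible motion, with $\nu_r(0)=\nu(0)$. Set
\begin{equation}\label{relay}
S=M(\nu-\nu_r),\qquad \tau_l=-\bar\tau_l\sign(S_l).
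\end{equation}
This command respects the saturation limits. With $u_r=M\dot\nu_r+f(\nu_r)$,
\[
\dot S=\tau+(d-u_r)-\big(f(\nu)-f(\nu_r)\big).
\]
Admissibility gives $|d_l-u_{r,l}|\le\bar\tau_l$. Also, $\dot S_l=0$ almost everywhere on $\{S_l=0\}$. Therefore, almost everywhere,
\[
\frac d{dt}\sum_l|S_l|\le\sum_l|f_l(\nu)-f_l(\nu_r)|\le c\sum_l|S_l|,
\]
where the last step uses (F1). Since $S(0)=0$, Gronwall's inequality gives $S\equiv0$. Conversely, $\nu=\nu_r$ is a Filippov solution, with equivalent input $u_r-d$. The vehicle thus reproduces every admissible reference exactly, and we identify the two below.

\textbf{Step 3} (approach): The vehicle brakes by \eqref{brake}, and waits if necessary until $t_{\rm obs}$. At the resulting time $t_0\le c$, it starts the motion \eqref{steered} built on the gait, with
\[
s=0,\qquad\varepsilon=1,\qquad\Omega=0,\qquad Q=R(t_0)R_g(0)^T.
\]
Define the heading $e=Qe_1$ and the guiding point
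\[
x=p-Q\big(p_g(s)-Vse_1\big).
\]
Then $x(t_0)=p(t_0)$ and $|x-p|\le\ell$. Differentiation gives $\dot x=(1-\varepsilon)Ve-Q\Omega^\times(p_g(s)-Vse_1)$. Hence, under \eqref{rates},
\begin{equation}\label{guide}
|\dot x-Ve|\le(V+\ell)\varepsilon .
\end{equation}
Put
\[
\gamma=\frac{V-w}{4V},\qquad A=(V+\ell)\Big(\frac{27}\mu+\frac1V\Big).
\]
Choose $\rho_*\ge3$ so that, for all $\rho\ge\rho_*$,
\begin{equation}\label{rhostar}
h+\frac4\mu\ln\frac\rho\gamma\le\frac{\rho}{2V},\qquad
A\Big(\pi\ln\frac\rho\gamma+1\Big)\le\gamma\rho .
\end{equation}

The approach consists of stages $k=0,1,\dots$. At time $t_k$, write $p^d-x=\rho_kn_k$ with $\rho_k\ge0$ and $|n_k|=1$. Let $\theta_k\in[0,\pi]$ be the angle between $e(t_k)$ and $n_k$. If $\rho_k<\rho_*$, the stages end and we put $J=k$. Otherwise, stage $k$ lasts until $t_{k+1}=t_k+\rho_k/(2V)$. With $\bar\varepsilon_0=1$ and $\bar\varepsilon_k=\max\{\theta_k/\pi,\rho_k^{-2}\}$ for $k\ge1$, it has three parts.
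\begin{enumerate}
\item Raise $\varepsilon$ to $\bar\varepsilon_k$ by $\dot\varepsilon=\mu\varepsilon$.
\item Hold $\varepsilon$ for time $h$, and turn $e$ through the angle $\theta_k$ to $n_k$ by \eqref{turn}.
\item Lower $\varepsilon$ to $\rho_k^{-2}$ by $\dot\varepsilon=-\mu\varepsilon$, and hold it until $t_{k+1}$.
\end{enumerate}
Outside the turns, $\Omega=0$. These rules satisfy \eqref{rates}, so they generate a $K$-motion.

Each turn costs time. The next proof shows that a turn is needed only after the distance has shrunk by an extra amount, which pays for the turn up to a summable remainder. Let $\Lambda(t)=\int_0^t|\dot p_0|$ be the length of the leader's path.

\begin{lemma}\label{lem:app}
The three parts fit within each stage, $J$ is finite, and
\begin{gather}
\gamma\rho_k\le\rho_{k+1}\le(1-\gamma)\rho_k\qquad(k<J),\label{geo}\\
V(t_J-t_0)\le\rho_0+\Lambda(t_J)+c .\label{apptime}
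\end{gather}
\end{lemma}
\begin{IEEEproof}
The case $J=0$ is trivial. Consider stage $k$, and assume \eqref{geo} for the earlier stages. If $k=0$, the first part is empty. If $k\ge1$, it starts from $\varepsilon=\rho_{k-1}^{-2}\le\bar\varepsilon_k$ and lasts at most $(2/\mu)\ln\rho_{k-1}$, where $\rho_{k-1}\le\rho_k/\gamma$. The descent in the third part lasts at most $(2/\mu)\ln\rho_k$. By \eqref{rhostar}, the three parts fit.

Let $E_k=\int_{t_k}^{t_{k+1}}(Vn_k-\dot x)\,dt$. Over the stage,
\[
\int\varepsilon\le\bar\varepsilon_k\Big(\frac2\mu+h\Big)+\frac1{2V\rho_k}
=\frac{8\bar\varepsilon_k}\mu+\frac1{2V\rho_k}.
\]
Moreover, $|e-n_k|\le\theta_k$ in the first two parts, and $e=n_k$ in the third. From \eqref{guide}, using $\ln\rho_{k-1}\ge1$ when $k\ge1$, we obtain
\begin{equation}\label{Ek}
|E_0|\le A,\qquad |E_k|\le A\Big(\theta_k\ln\rho_{k-1}+\frac1{\rho_k}\Big)\quad(k\ge1).
\end{equation}
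In both cases \eqref{rhostar} gives $|E_k|\le\gamma\rho_k$.

Let $y_k=p_0(t_{k+1})-p_0(t_k)$. Then
\begin{equation}\label{rec}
\rho_{k+1}n_{k+1}=\tfrac12\rho_kn_k+y_k+E_k .
\end{equation}
Since $|y_k|\le w\rho_k/(2V)=(\frac12-2\gamma)\rho_k$, the triangle inequality gives \eqref{geo} for stage $k$. This completes the induction and shows that $J$ is finite.

Now take the inner product of \eqref{rec} with $n_{k+1}$. As $e(t_{k+1})=n_k$,
\[
\rho_{k+1}\le\tfrac12\rho_k\cos\theta_{k+1}+|y_k|+|E_k|.
\]
Use $1-\cos\theta\ge2\theta^2/\pi^2$ on $[0,\pi]$ and $V(t_{k+1}-t_k)=\rho_k/2$ to get
\[
V(t_{k+1}-t_k)\le\rho_k-\rho_{k+1}+|y_k|+|E_k|-\frac{\rho_k\theta_{k+1}^2}{\pi^2}.
\]
Sum over $k<J$, pairing $|E_k|$ with the negative term of the preceding stage:
\[
V(t_J-t_0)\le\rho_0+\Lambda(t_J)+A+\sum_{k=1}^{J-1}\Big(|E_k|-\frac{\rho_{k-1}\theta_k^2}{\pi^2}\Big).
\]
Insert \eqref{Ek} and maximize over $\theta_k$. Since $\ln^2\rho\le3\sqrt\rho$ for $\rho\ge1$, each summand is at most
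\[
\frac{\pi^2A^2\ln^2\rho_{k-1}}{4\rho_{k-1}}+\frac A{\rho_k}
\le\frac{8A^2}{\sqrt{\rho_{k-1}}}+\frac A{\sqrt{\rho_k}} .
\]
Finally, \eqref{geo} gives $\rho_k\ge\rho_*(1-\gamma)^{-(J-1-k)}$ for $k<J$. Hence $\sum_{k<J}\rho_k^{-1/2}\le2/(\gamma\sqrt{\rho_*})$, which proves \eqref{apptime}.
\end{IEEEproof}

If $J\ge1$, the vehicle now stops by raising $\varepsilon$ to $1$ with $\dot\varepsilon=\mu\varepsilon$ and $\Omega=0$. By \eqref{geo}, $\rho_{J-1}<\rho_*/\gamma$, so this takes at most $(2/\mu)\ln(\rho_*/\gamma)$. If $J=0$, it is already at rest. In either case, by time $t_J+c$ it is at rest with $|p-p^d|\le c$.

\textbf{Step 4} (joining the formation): There are three phases. In a phase with starting time $t'$ and duration $h'$, put $\psi(t)=\chi((t-t')/h')$.
\begin{enumerate}
\item For time $h_1$, use $\nu_r=\psi\nu_0$. At the end, $\nu=\nu_0$.
\item Write $R(t')R_0(t')^T=\exp(\theta n^\times)$ with $0\le\theta\le\pi$ and $|n|=1$. For time $h_1$, use $\nu_r=\nu_0-(0,\theta\dot\psi R_0^Tn)$. Then $R=\exp(\theta(1-\psi)n^\times)R_0$, so $R=R_0$ at the end.
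\item Put $z=p(t')-p^d(t')$. For time $h_1(1+|z|)$, use $\nu_r=\nu_0-(\dot\psi R_0^Tz,0)$. Then $R=R_0$ and $p=p^d+(1-\psi)z$, so $p=p^d$ at the end.
\end{enumerate}
Afterwards $\nu_r=\nu_0$, and all errors remain zero.

The reference is continuous at the junctions because $\chi'(0)=\chi'(1)=0$. In all three phases, $\dist(\nu_r,\mathcal V)\le c_{\mathcal V}/h_1$ and $|\dot\nu_r|\le\bar a+c_{\mathcal V}/h_1$ for $h_1\ge1$, where $c_{\mathcal V}$ depends only on $\mathcal V$. Choose $h_1=\max\{1,c_{\mathcal V}/m\}$. By (F5), the reference is a $K$-motion. Since $|z|\le c$, Step 4 takes time at most $c$.

\begin{theorem}\label{th:up}
Let Assumptions~\ref{a1}--\ref{a3} hold, with the graph rooted at the leader. The controller of Steps 1--4 respects the saturation limits and does not depend on $\bar\nu$. For all initial states with $|\nu_i(0)|\le\bar\nu$, and all permitted leader motions and disturbances, the $T_i$ are finite and
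\begin{equation}\label{path}
V_iT_i\le r_i+\Lambda(T_i)+c\qquad(i=1,\dots,N).
\end{equation}
Moreover, with $T^*$ taken over the class $\mathcal C$,
\begin{equation}\label{main}
\Big|T^*-\max_i\frac{r_i}{V_i-w}\Big|\le c,\qquad T_{\rm set}\le T^*+c .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The whole reference is admissible and starts at $\nu_i(0)$, so Step 2 applies. By (F1) and $t_0\le c$, we have $\rho_0\le r_i+c$. Step 4 ends at a time $t_{\rm end}\in[t_J,t_J+c]$. Lemma~\ref{lem:app} gives $V_it_{\rm end}-\Lambda(t_{\rm end})\le r_i+c$. The function $V_it-\Lambda(t)$ is increasing and $T_i\le t_{\rm end}$, which proves \eqref{path}.

Since $\Lambda(t)\le wt$, it follows that $T_{\rm set}\le\max_ir_i/(V_i-w)+c$. The controller is causal and keeps $\nu_i\in K_i$ after braking, so it belongs to $\mathcal C$. The same bound therefore holds for $T^*$. Theorem~\ref{th:low} with $\varrho=0$ gives the reverse bound on $T^*$, and \eqref{main} follows.
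\end{IEEEproof}

\begin{remark}\label{rem:gait}
The proof of \eqref{path} uses the gait only through \eqref{gait} and $V>w$. Any steady translation that is a $K$-motion of speed $V'>w$ can replace it, with $\ell=0$. This gives an explicit controller satisfying \eqref{path} with $V'$ in place of $V$.
\end{remark}

\begin{remark}
During Step 3 the force $u_r$ is known. The law $\tau_l=u_{r,l}-\bar d_l\sign(S_l)$ may then replace \eqref{relay}, with the same proof. It reduces the switching amplitude from $\bar\tau_l$ to $\bar d_l$.
\end{remark}

\section{Results and Discussions}
We first check the drag condition for the usual hydrodynamic model \cite{Fossen},
\[
f(\nu)=C(\nu)\nu+D_0\nu+\diag(\kappa_l|\nu_l|)\nu .
\]
Here $C(\nu)$ is skew-symmetric and linear in $\nu$, $D_0$ is positive semidefinite, and $\kappa_l\ge0$. The left side of \eqref{drag} equals $\lambda(1-\lambda)\|D_0\nu\|$, and the right side equals $(1-\lambda)(1+\lambda-\zeta)$. Thus \eqref{drag} holds with $\zeta=\min\{1,2-\bar\kappa\}$ whenever
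\begin{equation}\label{lin}
\bar\kappa:=\max_{\nu\in K}\|D_0\nu\|<2 .
\end{equation}

Suppose that all $\kappa_l>0$. Take for $K$ an ellipsoid $\{\nu^TM\nu\le E\}$ that contains $\mathcal V$ in its interior, and is so large that $\sum_l\kappa_l|\nu_l|^3>\sum_l\bar u_l|\nu_l|$ on and outside its boundary. Along admissible motions the energy then decreases there at a uniform rate, so $K$ is absorbing. This choice does not depend on $D_0$. Hence, for purely quadratic drag and for every linear part satisfying \eqref{lin}, Theorem~\ref{th:up} compares our controller with all causal controllers.

For example, suppose the drag is purely quadratic, the translational equation is $m_0(\dot v+\omega\times v)+\kappa|v|v=\text{force}$, and translation generates no moment. With $K$ absorbing,
\[
V=\kappa^{-1/2}\big(\bar u_1^2+\bar u_2^2+\bar u_3^2\big)^{1/4}.
\]
Indeed, $|v|$ cannot cross this value along an admissible motion from rest. Steady translation along a diagonal of the thrust box attains it, so Lemma~\ref{lem:F} gives equality.

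The vehicles simulated in \cite{Van} have linear damping coefficients $(8,10,9,0.2,0.25,0.15)$ and $\bar\tau_l=300$. For $\bar d_l\le2.5$, condition \eqref{lin} holds on the box $K=\{|(D_0\nu)_l|\le590\}$. For leader classes in its interior satisfying Assumption~\ref{a2}, Theorem~\ref{th:up} applies with this box as an operating limit. The box permits at least $59$ m/s along each axis and $2360$ rad/s about each axis.

The leading term needs neither the drag condition nor an operating limit. Let $\hat V_i$ be the supremum \eqref{V} over all strokes, and let $\hat T^*$ be the minimax time \eqref{Tstar} over all causal controllers.

\begin{theorem}\label{th:gen}
Let Assumptions~\ref{a1} and \ref{a2} hold, with the graph rooted at the leader, and let the AUVs start at rest. Then $w<\hat V_i<\infty$ and
\[
\hat T^*\ge\max_i\frac{r_i}{\hat V_i-w}-c .
\]
For each $0<\eta<\min_i(\hat V_i-w)$, a distributed saturated controller guarantees
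\[
T_{\rm set}\le\max_i\frac{r_i}{\hat V_i-w-\eta}+c_\eta ,
\]
where the constant $c_\eta$ also depends on $\eta$. In particular, the ratio of $\hat T^*$ to $\max_ir_i/(\hat V_i-w)$ tends to $1$ as $\max_ir_i\to\infty$.
\end{theorem}
\begin{IEEEproof}
Facts (F1)--(F3) and (F5) hold with ``admissible motion'' in place of ``$K$-motion''. They give $w+m\le\hat V<\infty$. They also show that any admissible motion from rest can be completed to a stroke with extra time and displacement at most $c$. Thus \eqref{speed} holds with $\hat V$, and the proof of Theorem~\ref{th:low} gives the lower bound.

For the upper bound, repeat a nearly optimal stroke to obtain one of duration $T_s$ and displacement length $\ell_s\ge(\hat V-\eta)(T_s+h_0)$. Replace Step 3 by the following cycle, begun at $t_{\rm obs}$. Sample $p^d$, and pass to Step 4 if $|p^d-p|<\ell_s$. Otherwise, rotate in place for time $h_0$ so that the stroke points at the sample, and perform the stroke.

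Each cycle reduces the distance by at least
\[
\ell_s-w(T_s+h_0)\ge(\hat V-w-\eta)(T_s+h_0).
\]
The cycles therefore last at most $(r+wt_{\rm obs})/(\hat V-w-\eta)$ in total, and Step 4 then takes time at most $c_\eta$. The last assertion follows by letting $\max_ir_i\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

The results have the following limits. They assume exact measurements, undelayed exchange of observer states and ideal sliding, and they do not address collisions. Restoring forces are covered only as part of $d_i$. The theorems bound the settling time and do not assert Lyapunov stability, since the vehicles begin by braking. The constants are not optimized and may be large. In general, the optimal gait comes from a nonconvex optimal control problem, for which we give no algorithm; Remark~\ref{rem:gait} states what a simpler gait guarantees.

\section{Conclusion}
Saturated AUVs cannot form up in a time independent of their initial positions. For mainly quadratic drag, bounded initial velocities, and disturbances and leader motions that leave thrust to spare, the least guaranteed time is $\max_ir_i/(V_i-w)$ up to a constant. A distributed controller attains this value, up to a constant, with zero final error. For general dissipative damping and a start from rest, the same expression gives the leading term. Whether the remainder is bounded in that generality is left open, as are the effects of measurement noise and collision constraints.

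\appendices
\section*{Appendix A: Convergence of the Distributed Observer}
Consider one scalar component of \eqref{obs}, and stack it over the vehicles. Then $\sigma=H\tilde\xi$, where $\tilde\xi_i=\xi_i-\xi_0-\hat\delta_i$. Put $\phi_i=-\dot\xi_i$. Since $H\mathbf1=b$,
\[
\dot\sigma=-H\phi-\dot\xi_0b .
\]
Let $W=\sum_iq_i|\sigma_i|$ and $\varsigma_i=\sign(\phi_i)$, with $\sign(0)=0$. If $\sigma_i\ne0$, then $\varsigma_i=\sign(\sigma_i)$. On $\{\sigma_i=0\}$ we have $\dot\sigma_i=0$ almost everywhere. Hence $\dot W=\sum_iq_i\varsigma_i\dot\sigma_i$ almost everywhere.

The off-diagonal entries of $H$ are nonpositive, so $-\varsigma_iH_{ij}\phi_j\le-H_{ij}|\phi_j|$ for all $i,j$. Using $q^TH=\mathbf1^T$ and $q^Tb=N$, we obtain
\[
\dot W\le-\sum_j|\phi_j|+NG .
\]
If $W>0$, some $\sigma_j$ is nonzero, so $\sum_j|\phi_j|\ge\beta_1+\beta_2|\sigma|^2$. By the Cauchy--Schwarz inequality,
\[
\dot W\le-(\beta_1-NG)-\beta_2W^2/|q|^2 .
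\]
In particular, Filippov solutions exist for all time. Lemma~\ref{lem:fx} gives $\sigma=0$ after the time in \eqref{tobs}. As $H$ is invertible, $\tilde\xi=0$ from then on.

\begin{thebibliography}{99}
\bibitem{Pol} A. Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~8, 2012.
\bibitem{Zuo} Z. Zuo, B. Tian, M. Defoort, and Z. Ding, ``Fixed-time consensus tracking for multiagent systems with high-order integrator dynamics,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~2, 2018.
\bibitem{Dong} Y. Dong and Z. Chen, ``Fixed-time synchronization of networked uncertain Euler--Lagrange systems,'' arXiv:2202.07866, 2022.
\bibitem{Van} M. Van, Y. Sun, S. McIlvanna, M.-N. Nguyen, F. Zocco, Z. Liu, and H.-C. Wang, ``Distributed fixed-time consensus control for multiple AUV systems with input saturations,'' arXiv:2302.14162, 2023.
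\bibitem{Garg} K. Garg and D. Panagou, ``Characterization of domain of fixed-time stability under control input constraints,'' arXiv:2004.01540, 2020.
\bibitem{Bingol} \"O. Bing\"ol, ``From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures,'' arXiv:2610.11964, 2026.
\bibitem{Torres} L. F. Torres, C. I. Aldana, E. Nu\~no, and E. Cruz-Zavala, ``Finite-time teleoperation of Euler--Lagrange systems via energy-shaping,'' arXiv:2602.08845, 2026.
\bibitem{Gke} A. K. Gkesoulis, C. Vlachos, G. K. Fourlas, C. P. Bechlioulis, and G. C. Karras, ``Adaptive prescribed performance trajectory tracking for uncertain autonomous underwater vehicles with input saturation,'' arXiv:2610.20957, 2026.
\bibitem{Xie} Q. Xie and B. Zhou, ``Semi-global exact prescribed-time stabilization of linear systems by bounded linear time-varying feedback,'' arXiv:2609.07281, 2026.
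\bibitem{Chyba} M. Chyba, N. E. Leonard, and E. D. Sontag, ``Singular trajectories in multi-input time-optimal problems: Application to controlled mechanical systems,'' arXiv:math/0205017, 2002.
\bibitem{Isaacs} R. Isaacs, \emph{Differential Games}. Wiley, 1965.
\bibitem{Chaud} A. Chaudhari and D. Chakraborty, ``A time-optimal feedback control for a particular case of the game of two cars,'' arXiv:2001.01414, 2020.
\bibitem{DI} ``Pursuit-evasion between a velocity-constrained double-integrator pursuer and a single-integrator evader,'' arXiv:2508.01570, 2025.
\bibitem{Holl} J. M. Hollerbach, ``Dynamic scaling of manipulator trajectories,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~106, no.~1, 1984.
\bibitem{Dahl} O. Dahl and L. Nielsen, ``Torque-limited path following by on-line trajectory time scaling,'' \emph{IEEE Trans. Robot. Autom.}, vol.~6, no.~5, 1990.
\bibitem{Utkin} V. Utkin and J. Shi, ``Integral sliding mode in systems operating under uncertainty conditions,'' in \emph{Proc. 35th IEEE Conf. Decis. Control}, 1996.
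\bibitem{Kras} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{Burago} D. Burago, ``Periodic metrics,'' \emph{Adv. Soviet Math.}, vol.~9, 1992.
\bibitem{Fil} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{Fossen} T. I. Fossen, \emph{Handbook of Marine Craft Hydrodynamics and Motion Control}. Wiley, 2011.
\end{thebibliography}

\end{document}
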